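\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Supp}{\mathrm{supp}}
\newcommand{\calg}{c_{\rm alg}}
\newcommand{\copt}{c_{\rm opt}}

\title{The Reach of Matrix-Vector Algorithms for\\
Sparse Principal Component Analysis of Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse principal component analysis for an $m\times n$ standard
Gaussian data matrix, where $m/n\to\delta$ and at most $pn$ loadings are
nonzero. Consider the algorithms that see the covariance matrix only through
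matrix-vector products, such as the truncated power, gradient projection, and
approximate Newton methods. For every $p\in(0,1)$ and $\delta>0$, we give a
variational formula for an exact threshold on the objective value divided by
$n$. Smaller values are reached with a number of products independent of $n$,
while larger values require order $n$ products, whatever computation is done
between them. As $p\to0$ with $\delta$ fixed, both the threshold and the global
optimum have the form
\[
\delta+2\sqrt{\delta p\left(L+\tfrac12\log L+c+o(1)\right)},\qquad L=\log(1/p),
\]
with $c=9/4-\log(2\sqrt\pi)\approx0.984$ for the threshold and
$c\approx1.131$ for the optimum. Hence, for each sufficiently small $p$, there
is a fixed relative accuracy that takes order $n$ products to attain.
For small $p$, an overlap gap shows that the constant $0.984\ldots$ also limits
stable algorithms that read the whole matrix.
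\end{abstract}

\noindent{\bf Key words.} sparse principal component analysis, nonconvex
optimization, matrix-vector complexity, Wishart matrix, algorithmic threshold,
overlap gap

\section{Introduction}
The first principal component of a data matrix $A\in\mathbb{R}^{m\times n}$ is
a unit vector that maximizes $x\tr\Sigma x$, where $\Sigma=A\tr A$.
Sparse principal component analysis (PCA) asks for the best unit vector with at
most $\kappa$ nonzero entries:
\begin{equation}\label{spca}
\max\{x\tr\Sigma x:x\in\Omega\},\qquad
\Omega=\{x\in\mathbb{R}^n:\|x\|=1,\ \|x\|_0\le\kappa\}.
\end{equation}
Without the sparsity constraint, the power method attains any fixed relative
accuracy with $O(\log n)$ products by $\Sigma$ \cite{KW}. The fastest methods
for (\ref{spca}) are built from the same products. They include the generalized
power method \cite{JNRS} and the truncated power method \cite{LT,YZ}.

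Our starting point is the paper of Hager, Phan, and Zhu \cite{HPZ}, which
introduces an approximate Newton method with negative Barzilai--Borwein
curvature and a nonmonotone line search. On standard Gaussian data it found
better solutions than its competitors. For $m=250$, $n=500$, and $\kappa=100$,
the proportion of explained variance rose from $0.7106$ for the truncated power
method to $0.7396$. The experiment raises two questions. How far can the
objective value be pushed by a cleverer use of the products? Can it be pushed to
the global optimum?

Earlier work does not settle either question.
In \cite{BR}, detecting a planted sparse component is shown to be hard under
the planted clique hypothesis; the data in the experiment contain no signal.
In \cite{CJL}, the optimal value for Gaussian data is found when $\kappa$ grows
more slowly than a power of $\log n$. For $\kappa$ proportional to $n$, upper
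bounds are given in \cite{BT,Stojnic}, and lower bounds within a constant
factor in \cite{LXG}.
In \cite{GL,BGG}, the related problem of the largest average submatrix is
studied, and online algorithms are shown to stop at a fraction $2\sqrt2/3$ of
the optimum.
In \cite{Montanari,AMS}, incremental algorithms for spin glasses are derived
from a stochastic control problem, and in \cite{HS} they are proved optimal
among Lipschitz algorithms. Projection pursuit is treated in a similar spirit
in \cite{MZ,HSS}.
In \cite{CMW}, estimation lower bounds are proved for a bounded number of
coordinatewise iterations. In \cite{BHSW}, order $n$ products are shown to be
necessary for an eigenvalue of a Wishart matrix, at an accuracy that vanishes
with $n$. The algorithms of \cite{HPZ} are discontinuous and are run for
hundreds or thousands of iterations, so a lower bound that covers them should
assume neither continuity nor a bounded iteration count.

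We take $A$ with independent standard normal entries, $m/n\to\delta>0$, and
$\kappa=\lfloor pn\rfloor$ with $0<p<1$. The first question is answered for all
$p$ and $\delta$. There is a number $\Lambda(p,\delta)$, given by a variational
problem for scalar random variables, such that a bounded number of products
brings $x\tr\Sigma x/n$ arbitrarily close to $\Lambda$, and exceeding $\Lambda$
by a fixed amount takes order $n$ products. This lower bound is unconditional.

The second question is answered, in the negative, for small $p$. Put
\[
L=\log(1/p),\qquad
\lambda(c)=\delta+2\sqrt{\delta p\left(L+\tfrac12\log L+c\right)}.
\]
We prove that $\Lambda=\lambda(\calg+o(1))$ as $p\to0$, while the optimal value
of (\ref{spca}), divided by $n$, is $\lambda(\copt+o(1))$. The constants are
\begin{equation}\label{constants}
\calg=\frac94-\log(2\sqrt\pi),\qquad
\copt=1+\log\frac2{\sqrt\pi}+h^*,\qquad
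h^*=\min_{b>0}\,\log\int_1^\infty e^{b(2-s^2)}\,ds .
\end{equation}
The gap comes from the sizes of the loadings. The minimizing $b$ defines a
probability density $e^{b(2-s^2)-h^*}$ on $[1,\infty)$ with second moment $2$
and differential entropy $h^*$. Nearly optimal vectors can have their rescaled
loadings distributed in this way. An iterative method, however, must commit to
some coordinates early, and we show that this forces the Pareto density
$4s^{-5}$ on $[1,\infty)$. That density also has second moment $2$, and its
entropy is $5/4-\log4$. Consequently, $\copt-\calg\approx0.147$ is the relative
entropy of the Pareto density with respect to the first one. In particular, it
is positive.

Section~\ref{sec:mv} defines the algorithms and establishes the threshold.
Section~\ref{sec:upper} bounds the threshold from above for small $p$, and
Section~\ref{sec:alg} gives an algorithm that meets the bound.
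Section~\ref{sec:opt} computes the global optimum, and
Section~\ref{sec:stable} treats stable algorithms.

{\bf Notation.} The Euclidean and operator norms are written $\|\cdot\|$, and
$\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The vector $x_T$
agrees with $x$ on $T$ and vanishes elsewhere. The letter $N$ stands for a
standard normal variable, $\phi$ for its density, and $\KL$ for relative entropy.
``With high probability'' refers to $n\to\infty$ with $p$ and $\delta$ fixed.
From Section~\ref{sec:upper} on, $o(\cdot)$ and $O(\cdot)$ refer to $p\to0$,
taken after $n\to\infty$. An error $o(\sqrt{p/L})$ in $\lambda(c)$ amounts to an
error $o(1)$ in $c$. Constants $C$ depend at most on $\delta$. Standard Gaussian
and entropy inequalities are used as in \cite{BLM}.

\section{Matrix-vector algorithms}\label{sec:mv}
A {\it $K$-step algorithm} draws a random seed independent of $A$, obtains the
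products of $\Sigma$ with $K$ vectors, and returns a point $x\in\Omega$. Each
vector, and the output, is an arbitrary measurable function of the seed and the
earlier products. After Gram--Schmidt orthogonalization, we may assume that the
vectors $v_1,\ldots,v_K$ are orthonormal.

Let $P_j$ be the orthogonal projection onto the span of $v_1,\ldots,v_j$, and
let $\zeta_j$ be auxiliary independent standard normal vectors. Starting from
$\Sigma_0=\Sigma$, form the partial Cholesky factorization
\begin{equation}\label{chol}
\chi_j=(v_j\tr\Sigma_{j-1}v_j)^{1/2},\quad
a_j=\frac{\Sigma_{j-1}v_j}{\chi_j},\quad
\Sigma_j=\Sigma_{j-1}-a_ja_j\tr,\quad
g_j=(I-P_j)a_j+P_j\zeta_j .
\end{equation}
The quantities $\chi_j$, $a_j$, and $g_j$ can be computed from the first $j$
products. Let $\mathcal G_j$ be generated by the seed and
$(\chi_i,g_i)_{i\le j}$. The following is an adaptive form of Bartlett's
decomposition; a similar conditioning is used in \cite{BHSW}.

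\begin{lemma}\label{bartlett}
Suppose that $K\le\min(m,n)$ and that each $v_j$ is
$\mathcal G_{j-1}$-measurable. Given $\mathcal G_{j-1}$, the vector $g_j$ is
standard normal and $\chi_j^2$ is chi-square with $m-j+1$ degrees of freedom.
Moreover, $\Sigma_j$ is positive semidefinite, $\Sigma_jP_j=0$, and
\begin{equation}\label{aj}
a_j-(\sqrt m\,v_j+g_j)=(\chi_j-\sqrt m)v_j-P_jg_j .
\end{equation}
With probability at least $1-e^{-2K}$, the matrix with the $K$ columns
$(\ref{aj})$ has norm at most $C\sqrt K$.
\end{lemma}

\begin{proof}
Assume inductively that, given $\mathcal G_{j-1}$, the matrix $\Sigma_{j-1}$ has
the law of $B\tr B$, where $B$ has $m-j+1$ independent centered normal rows with
covariance $I-P_{j-1}$. Then $Bv_j$ is standard normal and independent of
$B'=B(I-v_jv_j\tr)$. We have $\chi_j=\|Bv_j\|$, and with $u=Bv_j/\chi_j$,
\[
a_j=\chi_jv_j+(B')\tr u,\qquad \Sigma_j=(B')\tr(I-uu\tr)B'.
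\]
Given $Bv_j$, the vector $(B')\tr u$ is normal with covariance $I-P_j$ and is
independent of $(I-uu\tr)B'$. This advances the induction and proves all but the
last claim.

The matrix with columns (\ref{aj}) is $[v_1\cdots v_K](D-R)$, where
$D=\mathrm{diag}(\chi_j-\sqrt m)$ and $R$ is upper triangular with the
independent standard normal entries $v_i\tr g_j$, $i\le j$. Since
$|\E\chi_j-\sqrt m|$ and $\E\|R\|$ are at most $C\sqrt K$, the last claim follows
from Gaussian concentration.
\end{proof}

The lemma shows that $\Sigma v_j=\sum_{i\le j}a_ia_i\tr v_j$ is
$\mathcal G_j$-measurable. By induction, every $K$-step algorithm satisfies the
measurability hypothesis.

We now describe what a single coordinate sees. A {\it scheme} is a finite list
$V_1,\xi_1,\ldots,V_K,\xi_K,X$ of real random variables such that
\begin{itemize}
\item[(S1)] each $\xi_j$ is standard normal and independent of the collection of
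variables before it;
\item[(S2)] $V_1,\ldots,V_K$ are orthonormal in $L^2$;
\item[(S3)] $\E X^2=1$ and $\PP(X\ne0)\le p$.
\end{itemize}
Define
\begin{equation}\label{Lambda}
\Lambda=\Lambda(p,\delta)=\sup\ \sum_{j=1}^K
\Big(\E\big[(\sqrt\delta\,V_j+\xi_j)X\big]\Big)^2,
\end{equation}
where the supremum is over all $K$ and all schemes. The sum is called the
{\it value} of the scheme. By Bessel's inequality,
$\Lambda\le(1+\sqrt\delta)^2$. Each scheme yields an algorithm.

\begin{center}
\begin{tabular}{rp{4.9in}}
\multicolumn{2}{l}{\sc Coordinatewise Algorithm (for a given scheme)}\\ \hline
& Perform Steps 1 and 2 for $j=1,\ldots,K$.\\
Step 1. & For each $i\le n$ independently, draw $w_{ji}$ from the law of $V_j$
given $(V_l,\xi_l)=(w_{li},g_{li})$ for all $l<j$.\\
Step 2. & Orthonormalize $w_j$ against $v_1,\ldots,v_{j-1}$ to get $v_j$,
choosing any new direction if this fails. Compute $\Sigma v_j$, and obtain $g_j$
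from (\ref{chol}).\\
Step 3. & For each $i$, draw $y_i$ from the law of $X$ given
$(V_l,\xi_l)=(w_{li},g_{li})$ for all $l\le K$. Return a projection $x$ of $y$
onto $\Omega$.\\ \hline
\end{tabular}
\end{center}

The scalar sampling rules do not depend on $n$. The next theorem shows that
these algorithms are as good as any algorithm with a small linear number of
steps.

\begin{theorem}\label{threshold}
Let $p\in(0,1)$, $\delta>0$, and $\epsilon>0$.
\begin{itemize}
\item[\rm(i)] For some $K$ independent of $n$, a coordinatewise $K$-step
algorithm attains $x\tr\Sigma x\ge(\Lambda-\epsilon)n$ with high probability.
\item[\rm(ii)] There is $\eta>0$ such that, for all large $n$, every algorithm
with at most $\eta n$ steps satisfies
$\PP\big(x\tr\Sigma x\ge(\Lambda+\epsilon)n\big)\le e^{-\eta n}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take a scheme whose value exceeds $\Lambda-\epsilon$. By setting $X$ to zero
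on an independent event of small probability and renormalizing, we may assume
that $\PP(X\ne0)<p$. By Lemma~\ref{bartlett}, the $g_j$ are independent standard
normal vectors, independent of the seed. Hence the $n$ lists
$(w_{1i},g_{1i},\ldots,w_{Ki},g_{Ki},y_i)$ are independent copies of the scheme.
By the law of large numbers, $\|v_j-w_j/\sqrt n\|\to0$ in probability, and with
high probability $\|y\|_0\le\kappa$ and $x=y/\|y\|$. The vectors (\ref{aj}) are
bounded in probability, so
$a_j\tr x/\sqrt n\to\E[(\sqrt\delta\,V_j+\xi_j)X]$. Since $\Sigma_K$ is positive
semidefinite, $x\tr\Sigma x\ge\sum_j(a_j\tr x)^2$, and (i) follows.

(ii) Let $\eta<\min(1,\delta)/2$ and $K=\lfloor\eta n\rfloor+1$. By adding
steps, we may assume that there are exactly $K$ of them and that $P_Kx=x$. Then
$x\tr\Sigma x=\sum_j(a_j\tr x)^2$. Suppose that the probability in (ii) exceeds
$e^{-\eta n}$, and let $H$ have columns $\sqrt m\,v_j+g_j$. By
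Lemma~\ref{bartlett},
\[
\|H\tr x\|\ge r:=\sqrt{(\Lambda+\epsilon)n}-C\sqrt K
\]
with probability at least $e^{-K}/2$. The unit sphere of $\mathbb R^K$ has a
$\sqrt\eta$-net with at most $(3/\sqrt\eta)^K$ points. Hence there is a
deterministic unit vector $b$ for which the event
$\mathcal E=\{x\tr Hb\ge(1-\eta/2)r\}$ has probability at least
$\frac12e^{-K}(\sqrt\eta/3)^K$. Put $\mathbb Q=\PP(\,\cdot\mid\mathcal E)$, so
that
\[
\KL(\mathbb Q\,\|\,\PP)=-\log\PP(\mathcal E)\le Cn\eta\log(1/\eta).
\]

Let $\mu_j$ be the law of $g_j$ given $\mathcal G_{j-1}$ under $\mathbb Q$.
Talagrand's inequality \cite{Talagrand} states that a law $\mu$ on
$\mathbb R^n$ can be coupled to the standard normal law $\gamma_n$ with mean
squared distance at most $2\KL(\mu\|\gamma_n)$. Using fresh randomness, draw
$\tilde g_j$ from this coupling for $\mu_j$, given $\mathcal G_{j-1}$ and $g_j$.
Under $\mathbb Q$, the vector $\tilde g_j$ is standard normal and independent of
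$(\mathcal G_{j-1},\tilde g_1,\ldots,\tilde g_{j-1})$. The chain rule for
relative entropy gives
\begin{equation}\label{transport}
\E_{\mathbb Q}\sum_j\|g_j-\tilde g_j\|^2\le2\KL(\mathbb Q\,\|\,\PP).
\end{equation}

Choose an independent uniform index $i\le n$, and set
\[
V_j=\sqrt n\,v_{ji},\qquad\xi_j=\tilde g_{ji},\qquad X=\sqrt n\,x_i .
\]
Under $\mathbb Q$ these variables form a scheme. By (\ref{Lambda}), the Schwarz
inequality, and (\ref{transport}),
\begin{align*}
\sqrt\Lambda&\ge\sum_jb_j\E_{\mathbb Q}\big[(\sqrt\delta\,V_j+\xi_j)X\big]
=\E_{\mathbb Q}\sum_jb_j\,x\tr\big(\sqrt\delta\,v_j+\tilde g_j/\sqrt n\big)\\
&\ge(1-\eta/2)\,r/\sqrt n-C\sqrt{\eta\log(1/\eta)}-\big|\sqrt{m/n}-\sqrt\delta\big| .
\end{align*}
This is a contradiction when $\eta$ is small and $n$ is large.
\end{proof}

\begin{remark}\label{advice}
By a union bound, (ii) holds with $e^{-\eta n/2}$ on the right if the algorithm
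also receives a hint that depends arbitrarily on $A$ and takes at most
$e^{\eta n/2}$ values. The index of the largest diagonal entry of $\Sigma$,
used for the starting guess in \cite{HPZ,YZ}, is such a hint. Thus the bound
covers those methods with any step sizes, line searches, and restarts, provided
that at most $\eta n$ trial points are evaluated in all.
\end{remark}

\section{Upper bound for the threshold}\label{sec:upper}
Call a scheme {\it complete} if $X=\sum_jc_jV_j$ for some numbers $c_j$, in
which case $\sum_jc_j^2=1$. Any scheme can be completed without lowering its
value, by appending the normalized residual of $X$ and an independent normal
variable. For a complete scheme put
\[
Z_j=\sum_{l\le j}c_lV_l,\qquad B_j=\sum_{l\le j}c_l\xi_l,\qquad
q_j=\sum_{l\le j}c_l^2,\qquad\beta=\E[B_KX].
\]
The value is $\delta+2\sqrt\delta\,\beta+\|d\|^2$, where $d_j=\E[\xi_jX]$. Since
$\phi(\sqrt{2L}+u)\le p\,\phi(u)$ for $u\ge0$,
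\begin{equation}\label{tail}
\E\big(|N|-\sqrt{2L}\big)_+^2\le p .
\end{equation}
Apply this to $N=\sum_jd_j\xi_j/\|d\|$ and use $\E|X|\le\sqrt p$ to get
$\|d\|=\E[NX]\le\sqrt{2pL}+\sqrt p$. Hence
\begin{equation}\label{reduce}
\Lambda=\delta+2\sqrt\delta\,\sup\beta+O(pL),
\end{equation}
where the supremum is over complete schemes.

We first show that a good scheme has no freedom in the sizes of its loadings.
Let $S=\sqrt{2p}\,|X|$.

\begin{lemma}\label{rigid}
Along any sequence of complete schemes with $p\to0$ and $\beta\ge\sqrt{pL}$, we
have $\beta/\sqrt{pL}\to1$ and $\PP(X\ne0)/p\to1$. Moreover, the law of $S$ given
$X\ne0$ converges weakly to the law with density $4s^{-5}$ on $[1,\infty)$.
\end{lemma}

\begin{proof}
Let $J=\lceil L^{1/4}\rceil$. For $1\le l\le J$, let $j(l)$ be the least $j$
with $q_j\ge l/J$. Define the events
\[
D_l=\big\{|Z_{j(l)}|>1/(J\sqrt p)\big\}\quad(l<J),\qquad D_J=\{X\ne0\}.
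\]
Then $\PP(D_l)\le J^2p$. Since $Z_{j(J)}=X$, each $D_l$ is determined by
$V_1,\ldots,V_{j(l)}$, so it is independent of $B_K-B_{j(l)-1}$. On $\{X\ne0\}$,
let $U=l/J$, where $l$ is the first index for which $D_l$ occurs. If $U=l/J$,
then
\[
|B_K|\le\sqrt{2LU}+\Big(|B_{j(l)-1}|-\sqrt{2Ll/J}\Big)_+
+|B_K-B_{j(l)-1}|\,{\bf1}_{D_l}.
\]
The variance of $B_{j(l)-1}$ is less than $l/J$. By (\ref{tail}) and
independence, the last two terms have $L^2$ norms at most $\sqrt p$ and
$J\sqrt p$. Summing squares over $l$ gives
$\beta\le\sqrt{2L}\,\E[|X|\sqrt U]+2J^{3/2}\sqrt p$. Let $\mu$ be the measure
$p^{-1}\PP((S,U)\in\cdot\,,X\ne0)$, whose mass $|\mu|$ is at most $1$. We have
shown that
\begin{equation}\label{first}
1\le\frac\beta{\sqrt{pL}}\le\int s\sqrt u\,d\mu+o(1).
\end{equation}

Next, for $l<J$,
\[
q_{j(l)}=\E[XZ_{j(l)}]\le\tfrac12q_{j(l)}+\tfrac12\E[X^2;D_l]+1/J .
\]
Thus the distribution function $F(u)=\E[X^2;U\le u]$ satisfies $F(u)\ge u-3/J$
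on $[0,1]$, and
\begin{equation}\label{second}
\int s^2u\,d\mu=2\int_0^1(1-F(u))\,du\le1+o(1).
\end{equation}
By (\ref{first}),
\[
0\le\int(s\sqrt u-1)^2d\mu\le\Big(\int s^2u\,d\mu-1\Big)+(|\mu|-1)+o(1).
\]
It follows that $|\mu|\to1$, that $s\sqrt u\to1$ in $L^2(\mu)$, and that both
(\ref{first}) and (\ref{second}) are asymptotically equalities. The last fact
gives $F(u)\to u$. Hence the $u$-marginal of $s^2u\,d\mu$ converges weakly to
$2u\,du$. Since $\int|s^2u-1|\,d\mu\to0$, so does the $u$-marginal of $\mu$.
The limit law of $s$ is therefore that of $u^{-1/2}$ under $2u\,du$, which has
density $4s^{-5}$.
\end{proof}

The entropy of this law enters through a test function. For $R\ge5$, let
\[
\psi(s)=5\log|s|\quad(|s|\ge1),\qquad\psi(s)=R(1-|s|)\quad(|s|\le1).
\]
The function $\psi$ is nonnegative and $R$-Lipschitz, its mean under the density
$4s^{-5}$ is $5/4$, and $I_R:=\int_{\mathbb R}e^{-\psi}\to1/2$ as $R\to\infty$.
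Given $\sigma=(1+o(1))\sqrt{2L}$, define
\[
\nu=\log\frac{\sigma I_R}{p\sqrt{2\pi}},\qquad
f(y)=\big(y^2/2-\psi(y/\sigma)-\nu\big)_+ .
\]
Direct integration gives
\begin{equation}\label{fnu}
\E e^{f(N)}\le1+p,\qquad
\nu+\tfrac94=L+\tfrac12\log L+\calg+\log(2I_R)+o(1).
\end{equation}
Also, $\psi(y/\sigma)-\psi(z/\sigma)\le(y-z)^2/2+R^2/(2\sigma^2)$. Hence, for all
real $y$ and $z$,
\begin{equation}\label{pointwise}
zy-\frac{z^2}2\le f(y)+{\bf1}_{z\ne0}\Big(\nu+\psi(z/\sigma)+\frac{R^2}{2\sigma^2}\Big).
\end{equation}

\begin{proposition}\label{upper}
For each $\delta>0$, we have $\Lambda\le\lambda(\calg+o(1))$ as $p\to0$.
\end{proposition}

\begin{proof}
By (\ref{reduce}), it suffices to bound $\beta$ along a sequence as in
Lemma~\ref{rigid}. Let $\bar Z_j=(Z_{j-1}+Z_j)/2$ and
\[
Y=\sum_jc_j\big(\xi_j+2\beta c_j\bar Z_j\big).
\]
We have $\E\bar Z_j^2\le\E[X\bar Z_j]=(q_{j-1}+q_j)/2$ and
$\sum_jc_j^2(q_{j-1}+q_j)/2=1/2$. Thus $\E[XY]=2\beta$. The shift added to
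$\xi_j$ depends only on variables that precede $\xi_j$. By the chain rule,
convexity, and data processing,
\[
\KL(Y\,\|\,N)\le\tfrac12\sum_j\E(2\beta c_j\bar Z_j)^2\le\beta^2 .
\]
The variational formula for relative entropy and (\ref{fnu}) now give
$\E f(Y)\le\beta^2+p$.

Take $\sigma=\beta\sqrt{2/p}$, $z=2\beta X$, and $y=Y$ in (\ref{pointwise}), so
that $|z|/\sigma=S$. The left side has mean $2\beta^2$. Since $\E S^2=2p$ and
$\psi$ grows logarithmically, Lemma~\ref{rigid} yields
$\E[\psi(S);X\ne0]=p(5/4+o(1))$. Therefore
\[
2\beta^2\le\beta^2+p+p\big(\nu+\tfrac54+o(1)\big).
\]
Use (\ref{fnu}) and let $R\to\infty$.
\end{proof}

\section{Incremental algorithm}\label{sec:alg}
We now construct a scheme that attains the bound. As in \cite{Montanari,AMS},
the $V_j$ are the increments of a martingale. Our martingale is the F\"ollmer
drift of a normal density whose tails have been replaced by Pareto tails.

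For small $p$, let $\tau$ be the larger root of $\tau\phi(\tau)=2p$. Then
\begin{equation}\label{tau}
\tau^2/2=L+\tfrac12\log L-\log(2\sqrt\pi)+o(1).
\end{equation}
Define
\[
h(y)=1\quad(|y|\le\tau),\qquad
h(y)=e^{(y^2-\tau^2)/2}(\tau/|y|)^5\quad(|y|\ge\tau),
\]
and let $h(t,y)=\E h(y+\sqrt{1-t}\,N)$ for $0<t\le1$. The function $h\phi$ has
mass $p$ on $\{|y|>\tau\}$, and its total mass is $Z=1+p+o(p)$. Let
$(Y_t)_{0\le t\le1}$ have density $h(Y_1)/Z$ with respect to Wiener measure. Put
\[
M_t=\partial_y\log h(t,Y_t),\qquad u_t=\partial_y^2\log h(t,Y_t),\qquad
q(t)=\E M_t^2 .
\]
By \cite{Follmer,Lehec}, the process $B_t=Y_t-\int_0^tM_s\,ds$ is a Brownian
motion in the filtration of $Y$, and $D:=\KL(Y_1\|N)=\frac12\int_0^1q(t)\,dt$.
By Bayes' rule, $M$ is a martingale with terminal value
\[
M_1=(Y_1-5/Y_1)\,{\bf1}_{|Y_1|>\tau}.
\]
In particular, $\PP(M_1\ne0)=p/Z<p$.

It\^o's formula gives $dM_t=u_t\,dB_t$ on $(0,1)$, so $q'(t)=\E u_t^2$. Two
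integrations by parts give
$\E[(\partial_y^2h/h)(t,Y_t)]=\E Y_t^2/t^2-1/t$. Since $Y_t$ has the law of
$tY_1+\sqrt{t(1-t)}\,N$, we obtain
\begin{equation}\label{Eu}
\E u_t=\alpha-q(t),\qquad\alpha:=\E Y_1^2-1 .
\end{equation}
Given $|Y_1|>\tau$, the variable $|Y_1|/\tau$ has density $4s^{-5}$, with second
moment $2$ and mean logarithm $1/4$. Also,
$\int_{-\tau}^\tau(y^2-1)\phi(y)\,dy=-4p$. With $Q=q(1)$, it follows that
\begin{equation}\label{moments}
\frac\alpha p=2\tau^2-5+o(1),\qquad\frac Qp=2\tau^2-10+o(1),\qquad
\frac Dp=\frac{\tau^2}2-\frac94+o(1).
\end{equation}

The exponent $5$ makes the variance of $M$ grow at a nearly constant rate.

\begin{lemma}\label{rate}
Uniformly for $t$ in $\mathcal T=[\tau^{-3},1-\tau^{-4/3}]$, we have
\[
q'(t)=2p\tau^2\big(1+O(\tau^{-5/3})\big),\qquad q(t)=O(tp\tau^2).
\]
\end{lemma}

\begin{proof}
Let $\sigma=\sqrt{1-t}\ge\tau^{-2/3}$. The density of $Y_t/\sqrt t$ is
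$(\phi+r)/Z$, where
\[
r(w)=\E\,\tilde r(w-\sigma N),\qquad
\tilde r(w)=t^{-1/2}\big((h-1)\phi\big)(w/\sqrt t).
\]
With $\ell=r/\phi$ and $F=\log(1+\ell)$, we have $\log h(t,\sqrt t\,w)=F(w)$.
Therefore
\begin{equation}\label{qint}
Ztq(t)=\int(F')^2(\phi+r)\,dw,\qquad Zt^2q'(t)=\int(F'')^2(\phi+r)\,dw .
\end{equation}
The integrands are even. Note that $0\le\tilde r\le\tau^{3/2}\phi(\tau)$ and
\begin{equation}\label{rder}
r'(w)=-\sigma^{-1}\E[N\tilde r(w-\sigma N)],\qquad
r''(w)=\sigma^{-2}\E[(N^2-1)\tilde r(w-\sigma N)].
\end{equation}
Let $w_\pm=\tau\pm\tau^{-2/3}$. For $|w|\le w_-$, the numbers $\ell$, $|\ell'|$,
and $|\ell''|$ are at most $\tau^C\phi(\tau)/\phi(w)$, and
$\phi(\tau)/\phi(w)\le2e^{-\tau^{1/3}}$. This range thus contributes at most
$\tau^Ce^{-\tau^{1/3}}\phi(\tau)$ to either integral, which is negligible.

Now let $w\ge w_-$, and put $\rho(w)=t^2\phi(\tau)(\tau/w)^5$. If
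$|N|\le w^{1/4}$, then $\sigma|N|\le\sigma^2w/8$. Since
$w\ge\tau(1-\sigma^2/8)$ and $\sqrt t\le1-\sigma^2/2$, the point
$y=(w-\sigma N)/\sqrt t$ is at least $\tau(1+\sigma^2/4)$. Hence
$h(y)\ge e^{\tau^{2/3}/8}$, and
\[
\tilde r(w-\sigma N)=\rho(w-\sigma N)\Big(1-\frac1{h(y)}\Big)
=\rho(w)\Big(1+\frac{5\sigma N}w+O\Big(\frac{\sigma^2(1+N^2)}{\tau^2}\Big)\Big).
\]
The event $|N|>w^{1/4}$ affects $r$, $r'$, and $r''$ by at most
$\rho(w)w^Ce^{-\sqrt w/3}$. By (\ref{rder}),
\[
r/\rho=1+O(\tau^{-2}),\qquad r'/\rho=O(\tau^{-1}),\qquad r''/\rho=O(\tau^{-2}).
\]
Thus $\omega=\log\ell$ satisfies $\omega'=w+O(\tau^{-1})$ and $\omega''=O(1)$.
Moreover, $\ell(w_-)\le e^{-\tau^{1/3}/2}$, and
$\ell(w)\ge w^2e^{\tau^{1/3}/2}$ for $w\ge w_+$.

Let $z=\ell/(1+\ell)$, so that $z'=z(1-z)\omega'$. The integrands in
(\ref{qint}) equal
\[
z(\omega')^2r\qquad\mbox{and}\qquad z\big((1-z)(\omega')^2+\omega''\big)^2r .
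\]
The first is $O(w^2\rho)$, and its integral over $[w_-,\infty)$ is
$O(t^2\tau^3\phi(\tau))$. This gives the bound on $q(t)$. The second is
$O(\rho)$ on $[w_+,\infty)$, with integral $O(t^2\tau\phi(\tau))$. On
$[w_-,w_+]$ it equals
\[
t^2\phi(\tau)\Big(\tau^3(1-z)z'\big(1+O(\tau^{-5/3})\big)+O(\tau z'+1)\Big),
\]
and the integral of $(1-z)z'$ over this interval is
$1/2+O(e^{-\tau^{1/3}/2})$. Doubling and using $\tau^3\phi(\tau)=2p\tau^2$
completes the proof.
\end{proof}

\begin{theorem}\label{algthm}
For each $\delta>0$, we have $\Lambda(p,\delta)=\lambda(\calg+o(1))$ as $p\to0$.
\end{theorem}

\begin{proof}
Partition $\mathcal T$ by points $t_0<\cdots<t_k$ with equal spacing $\Delta$.
Let $V_1,\ldots,V_{k+2}$ be the normalizations of
\[
M_{t_0},\quad M_{t_1}-M_{t_0},\quad\ldots,\quad M_{t_k}-M_{t_{k-1}},\quad
M_1-M_{t_k}.
\]
Let $\xi_j=(B_{t_j}-B_{t_{j-1}})/\sqrt\Delta$ for $j\le k$, let $\xi_{k+1}$ and
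$\xi_{k+2}$ be new independent normal variables, and let $X=M_1/\sqrt Q$. This is
a complete scheme. For $2\le j\le k$, (\ref{Eu}) gives
\[
c_j=\Big(\frac{q(t_{j-1})-q(t_{j-2})}Q\Big)^{1/2},\qquad
d_j=\frac1{\sqrt{Q\Delta}}\int_{t_{j-1}}^{t_j}(\alpha-q)\,dt .
\]
As $\Delta\to0$ with $p$ fixed, $d_1\to0$, while $d_{k+1}=d_{k+2}=0$. Hence
$\beta=\sum_jc_jd_j$ tends to
\[
\beta_0=\frac1Q\int_{\mathcal T}\sqrt{q'}\,(\alpha-q)\,dt .
\]

By Lemma~\ref{rate} and (\ref{moments}), $q'/Q=1+O(\tau^{-5/3})$ on
$\mathcal T$, so $\sqrt{q'/Q}=(1+q'/Q)/2+O(\tau^{-10/3})$. Since
$0\le\alpha-q\le\alpha$,
\[
\sqrt Q\,\beta_0=\frac12\int_{\mathcal T}(\alpha-q)\,dt
+\frac1{2Q}\int_{q(t_0)}^{q(t_k)}(\alpha-v)\,dv+o(p).
\]
The lemma also shows that $t_0$ and $q(t_0)/Q$ are $O(\tau^{-3})$, and that
$1-t_k$, $1-q(t_k)/Q$, and $(\alpha-q(t_k))/Q$ are $O(\tau^{-4/3})$. Extending
the two integrals to $[0,1]$ and $[0,Q]$ therefore changes the right side by
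$O(Q\tau^{-8/3})=o(p)$. By (\ref{moments}),
\[
\sqrt Q\,\beta_0=\alpha-D-Q/4+o(p)=p\big(\tau^2-\tfrac14+o(1)\big).
\]
Thus $\beta_0^2/p=\tau^2/2+9/4+o(1)$. Now (\ref{reduce}) and (\ref{tau}) give
the lower bound, and Proposition~\ref{upper} gives the upper bound.
\end{proof}

\section{The global optimum}\label{sec:opt}
Let $W$ be a symmetric $n\times n$ matrix with independent centered normal
entries on and above the diagonal, of variance $2$ on the diagonal and $1$ above
it. For a nonempty compact set $\Omega'\subset\Omega$, put
\[
\mathcal M(\Omega')=\E\max_{x\in\Omega'}x\tr Wx .
\]
We first replace $\Sigma$ by $W$, using Lindeberg's method with a smoothed
maximum as in \cite{Chatterjee}.

\begin{lemma}\label{transfer}
If $p$ is small and $\Omega'$ is deterministic, then with high probability
\[
\Big|\frac1n\max_{x\in\Omega'}x\tr\Sigma x-\delta-\sqrt{\delta/n}\,
\mathcal M(\Omega')\Big|\le C(pL)^{2/3}.
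\]
\end{lemma}

\begin{proof}
The function $\max_{\Omega'}\|Ax\|$ is $1$-Lipschitz in $A$ and has mean at most
$C\sqrt n$. By concentration, it suffices to compare $\mathcal M(\Omega')$ with
the same quantity for $\tilde W=(\Sigma-mI)/\sqrt m$. The set $\Omega'$ has a
$2p$-net $\mathcal N$ with $\log|\mathcal N|\le CnpL$. Since $\E\|W\|$ and
$\E\|\tilde W\|$ are at most $C\sqrt n$, passing to the net costs $Cp\sqrt n$.
Let $\epsilon=(pL)^{1/3}\le1/8$, and replace the maximum by
\[
F(W)=\frac1{\epsilon\sqrt m}\log\sum_{x\in\mathcal N}e^{\epsilon\sqrt m\,x\tr Wx}.
\]
This costs $CpL\sqrt n/\epsilon$.

The matrix $\sqrt m\,W$ has the law of a sum of $m$ independent copies of $W$,
and $\sqrt m\,\tilde W$ is the sum of $aa\tr-I$ over the rows $a\tr$ of $A$.
Exchange the summands one at a time. The summand being exchanged contributes
$\log\langle e^{\epsilon\Xi}\rangle$ to $\epsilon\sqrt m\,F$, where $\Xi(x)$ is
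its quadratic form and $\langle\cdot\rangle$ is an average over $\mathcal N$ with
weights determined by the other summands. In both cases $\Xi$ is centered with
covariance $2(x\tr y)^2$. Hence the first two derivatives of
$\log\langle e^{t\Xi}\rangle$ at $t=0$ have the same means. The third derivative
is at most $8\langle|\Xi|^3e^{t\Xi}\rangle\langle e^{-t\Xi}\rangle$ in absolute
value. By the Schwarz inequality, this has bounded mean for $0\le t\le1/8$.
Therefore $|\E F(W)-\E F(\tilde W)|\le C\epsilon^2\sqrt m$.
\end{proof}

The error in Lemma~\ref{transfer} is $o(\sqrt{p/L})$, so it does not affect the
constant in $\lambda(c)$.

Upper bounds for $\mathcal M$ come from a comparison of exponential moments, in
the manner of \cite{Stojnic}. Let $g$ be a standard normal vector. On the unit
sphere, the processes $x\tr Wx+\sqrt2N$ and $2g\tr x$ have equal variances, and
their covariances satisfy $2(x\tr y)^2+2\ge4x\tr y$. By Slepian's lemma, the
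maximum of the first is stochastically smaller. Jensen's inequality then gives,
for $\theta>0$,
\begin{equation}\label{slepian}
\theta\,\mathcal M(\Omega')+\theta^2\le
\log\E\exp\Big(2\theta\max_{x\in\Omega'}g\tr x\Big).
\end{equation}

For the lower bound we plant a solution that barely changes the law of $W$, a
device familiar from \cite{AC}. We use the following result of Lelarge and
Miolane \cite[Thm.~1]{LM} (see also \cite{BDM}), restated in terms of relative
entropy. If $X\in\mathbb R^n$ has independent entries with a fixed bounded law
and $\rho>0$, then
\begin{equation}\label{LM}
\lim_{n\to\infty}\frac1n\KL\Big(W+\sqrt{\rho/n}\,XX\tr\,\Big\|\,W\Big)
=\sup_{r\ge0}\Big\{D(r)-\frac{r^2}{4\rho}\Big\},
\end{equation}
where $D(r)=\KL(\sqrt r\,X_1+N\,\|\,N)$. The diagonal is not observed in
\cite{LM}. By convexity, it adds at most $\rho\,\E X_1^4/4$ to the relative
entropy.

\begin{theorem}\label{optthm}
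For each $\delta>0$ and $\epsilon>0$, if $p$ is sufficiently small, then with
high probability
\[
\lambda(\copt-\epsilon)\le\frac1n\max_{x\in\Omega}x\tr\Sigma x\le
\lambda(\copt+\epsilon).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{transfer}, it suffices to prove that
$\mathcal M(\Omega)^2/(4pn)=L+\frac12\log L+\copt+o(1)$.

{\it Upper bound.} Let $b$ be the minimizer in (\ref{constants}). Let $\tau$ now
be the larger root of $2\tau\phi(\tau)e^{h^*-b}=p$, and let $a=1-2b/\tau^2$. For
$x\in\Omega$ with support $T$,
\[
2\theta g\tr x\le\frac{2\theta^2}a+\frac a2\|g_T\|^2\le
\frac{2\theta^2}a+\frac{a\kappa\tau^2}2+\frac a2\sum_i(g_i^2-\tau^2)_+ .
\]
Moreover,
\[
\E e^{a(N^2-\tau^2)_+/2}\le1+2\tau\phi(\tau)\int_1^\infty e^{-b(s^2-1)}ds=1+p .
\]
By (\ref{slepian}),
$\mathcal M(\Omega)\le\theta(2/a-1)+pn(a\tau^2/2+1)/\theta$. Optimize over
$\theta$ to obtain
\[
\frac{\mathcal M(\Omega)^2}{4pn}\le\frac{\tau^2}2+b+1+o(1)
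=L+\tfrac12\log L+\copt+o(1).
\]

{\it The planted vector.} Fix a small $\zeta>0$. Let $S$ have density
proportional to $e^{-b's^2}$ on $[s_0,s_1]$, where $b'$ is chosen so that
$\E S^2=2$. If $s_0>1$ is close to $1$ and $s_1$ is large, then the differential
entropy of $S$ is at least $h^*-\zeta$. We claim that
\begin{equation}\label{order}
\E(rS^2-1)_+<r^2\qquad\mbox{for }0<r<1 .
\end{equation}
Consider $G(u)=1/u-\E(S^2-u)_+$ for $u\ge1$. Both $G$ and $G'$ vanish at $1$ and
at infinity, and $G''$ is $2u^{-3}$ minus the density of $S^2$. Since
$u^{5/2}e^{-b'u}$ is log-concave, $G''$ is nonpositive on a subinterval of
$[s_0^2,s_1^2]$ and nonnegative elsewhere. It is positive near $1$ and near
infinity. Thus $G>0$ on either side of this subinterval and at its endpoints,
and by concavity $G>0$ inside it. Taking $u=1/r$ proves (\ref{order}).

Let $X_1=0$ with probability $1-p$, and otherwise let $X_1=\pm\sqrt{2L}\,S$ with
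a fair sign. Then $\E X_1^2=4pL$. Put
\[
\Gamma=L+\tfrac12\log L+\copt-\tfrac12-3\zeta,\qquad\rho=\frac\Gamma{4pL^2}.
\]
We show that, for small $p$,
\begin{equation}\label{quiet}
D(r)\le pL^2r^2/\Gamma+p^{3/2}\qquad\mbox{for all }r\ge0 .
\end{equation}
Write $Y=\sqrt r\,X_1+N$, and consider three ranges.

If $r\le1/(4s_1^2)$, bound $D(r)$ by the chi-square divergence, which is at most
$p^2e^{2Lrs_1^2}\le p^{3/2}$.

Suppose that $1/(4s_1^2)\le r\le1/s_0$. The likelihood ratio of $Y$ to $N$ at
$y$ is at most $1+pe^{y^2/2}$, and its logarithm has nonpositive mean given
$X_1=0$. Hence
\[
D(r)\le p\log2+p\,\E\Big(\tfrac12(\sqrt{2Lr}\,S+N)^2-L\Big)_+
=pL\big(\E(rS^2-1)_++o(1)\big).
\]
Since $\Gamma/L\to1$, (\ref{order}) gives (\ref{quiet}) uniformly on this compact
range.

Finally, let $r\ge1/s_0$. We have $D(r)=2pLr-I(X_1;Y)$, where $I$ is mutual
information. With $\iota={\bf1}_{X_1\ne0}$,
\[
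I(X_1;Y)=I(\iota;Y)+p\,I(X_1;Y\mid\iota=1).
\]
Comparing $|Y|$ with $s_0^{1/4}\sqrt{2L}$ recovers $\iota$ with error
probability at most $2p^{1+c}$, where $c=c(s_0)>0$. By Fano's inequality,
$I(\iota;Y)=p(L+1+o(1))$. Adding independent noise cannot decrease differential
entropy, so
\[
I(X_1;Y\mid\iota=1)\ge\log(2\sqrt{2Lr})+h^*-\zeta-\tfrac12\log(2\pi e).
\]
Thus $I(X_1;Y)\ge p(\Gamma+\zeta+\frac12\log r)$, and
\[
\frac{D(r)}p-\frac{L^2r^2}\Gamma\le-\frac{(Lr-\Gamma)^2}\Gamma-\zeta-\frac12\log r .
\]
The right side is nonpositive for $r\ge e^{-2\zeta}$, and it tends to $-\infty$
uniformly for $1/s_0\le r\le e^{-2\zeta}$. This proves (\ref{quiet}). Hence the
limit in (\ref{LM}) is at most $p^{3/2}$.

{\it Lower bound.} Let $x=X/\|X\|$ and $T=\Supp(X)$. The probability that
$|T|\le\kappa$ tends to $1/2$. The planted matrix is $W+\mu xx\tr$, where
$\mu^2/n\to4p\Gamma$. Let $y$ be the normalized projection of $Wx$ onto the
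vectors supported on $T$ and orthogonal to $x$. Then $(y\tr Wx)^2/n\to p$, while
$x\tr Wx$ and $y\tr Wy$ are normal with variance $2$. The largest eigenvalue
$\theta$ of the matrix with rows $(\mu,\sqrt{pn})$ and $(\sqrt{pn},0)$ satisfies
\[
\theta^2=\mu^2+2pn-(pn/\theta)^2 .
\]
Restrict the quadratic form to the span of $x$ and $y$. For small $p$ and large
$n$, we find that with probability at least $1/3$ the planted maximum over
$\Omega$ exceeds
\[
\theta_0=2\sqrt{pn\,(\Gamma+1/2-\zeta)} .
\]
For any event $\mathcal E$, we have
$\KL(\mathbb Q\|\PP)\ge-\mathbb Q(\mathcal E)\log\PP(\mathcal E)-\log2$.
Consequently, for large $n$,
\[
\PP\Big(\max_\Omega x\tr Wx\ge\theta_0\Big)\ge e^{-4p^{3/2}n}.
\]
The maximum exceeds its mean by $t$ with probability at most $e^{-t^2/4}$. Hence
$\mathcal M(\Omega)\ge\theta_0-4p^{3/4}\sqrt n$, and
\[
\mathcal M(\Omega)^2/(4pn)\ge L+\tfrac12\log L+\copt-4\zeta-o(1).
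\]
Let $\zeta\to0$.
\end{proof}

\begin{corollary}\label{gap}
For each $\delta>0$ and each sufficiently small $p$, there is $\eta>0$ such that
every algorithm with at most $\eta n$ steps satisfies, with high probability,
\[
x\tr\Sigma x\le(1-\eta)\max_{y\in\Omega}y\tr\Sigma y .
\]
\end{corollary}

\begin{proof}
Let $\epsilon=(\copt-\calg)/3$. For small $p$, Theorem~\ref{algthm} gives
$\Lambda<\lambda(\calg+\epsilon)$. By Theorem~\ref{threshold}(ii), for small
$\eta$ the algorithm stays below $n\lambda(\calg+\epsilon)$. By
Theorem~\ref{optthm}, the optimum is at least $n\lambda(\calg+2\epsilon)$.
\end{proof}

The order $n$ is sharp, since $n$ products determine $\Sigma$.

\section{Stable algorithms}\label{sec:stable}
The constant $\calg$ also appears in the geometry of (\ref{spca}). We use the
overlap gap method of \cite{GL,GJ}. Let $A'$ be an independent copy of $A$, and
let $A_\theta=A\cos\theta+A'\sin\theta$. Given $\epsilon>0$, say that
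$x\in\Omega$ is {\it good for} $\theta$ if
$\|A_\theta x\|^2\ge n\lambda(\calg+\epsilon)$. The {\it overlap} of two vectors
is $t(x,y)=|\Supp(x)\cap\Supp(y)|/\kappa$.

\begin{theorem}\label{ogp}
For each $\delta>0$ and $\epsilon>0$, there is $\eta>0$ with the following
property for all sufficiently small $p$. Let $\Theta\subset[0,\pi/2]$ be any
fixed finite set containing $0$ and $\pi/2$. With high probability, for every
$x$ that is good for $0$:
\begin{itemize}
\item[\rm(i)] $t(x,x)>1-\eta$, and $t(x,y)<\eta$ whenever $y$ is good for
$\pi/2$;
\item[\rm(ii)] some subinterval of $[\eta,1-\eta]$ of length $\eta$ contains no
overlap $t(x,y)$ with $y$ good for any $\theta\in\Theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta$ be small, let $\zeta=\eta^2$, and put
$H_\theta=(A_\theta\tr A_\theta-mI)/(2\sqrt{m\kappa L})$. A good vector has
$x\tr H_\theta x\ge1$ for large $n$. Consider $\theta,\theta'\in\Theta$ and
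symmetric matrices $M,M'$ of rank at most $2$ and Frobenius norm at most $1$.
Suppose that their nonzero rows lie in a common set of at most
$u\kappa\le2\kappa$ indices, and that
$\cos(\theta-\theta')\langle M,M'\rangle=0$. We claim that for small $p$, with
high probability, all such choices satisfy
\begin{equation}\label{budget}
\langle H_\theta,M\rangle^2+\langle H_{\theta'},M'\rangle^2\le u+\zeta .
\end{equation}
For a fixed choice, take the combination of the two inner products given by a
unit vector in $\mathbb R^2$, and multiply it by $2\sqrt{m\kappa L}$. The result
is a sum of $m$ independent centered Gaussian quadratic forms, each of variance
at most $2$. It exceeds $2\sqrt{mz}+2z$ with probability at most $e^{-z}$. Take
$z=(u+\zeta/4)\kappa L$, for which $z/m=o(1)$. There are
$e^{u\kappa L+O(\kappa)}$ index sets, and for each of them the admissible pairs
and combinations have a net of any fixed mesh with $e^{O(\kappa)}$ points. A
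union bound thus controls all the net points. The same argument with $M=yy\tr$
and a $(1/4)$-net shows that the principal submatrices of $H_\theta$ of order
$2\kappa$ have norm at most $4$. A mesh depending only on $\zeta$ therefore
suffices to deduce (\ref{budget}).

Apply (\ref{budget}) to the pairs $(xx\tr,0)$ and $(xx\tr,yy\tr)$ to obtain
(i). For (ii), let $T\subset\Supp(x)$, $t=|T|/\kappa$, and $w=\|x_T\|^2$. Write
\[
xx\tr=wM_1+\sqrt{1-w^2}\,M_2,
\]
where $M_1$ and $M_2$ are the normalizations of the orthogonal matrices
$x_Tx_T\tr$ and $xx\tr-x_Tx_T\tr$ (a zero matrix is left as zero). The numbers
$\alpha_i=\langle H_0,M_i\rangle$ satisfy
\[
w\alpha_1+\sqrt{1-w^2}\,\alpha_2\ge1,\qquad\alpha_1^2+\alpha_2^2\le1+\zeta .
\]
Hence $(\alpha_1,\alpha_2)$ is within $\eta$ of $(w,\sqrt{1-w^2})$. By
(\ref{budget}), $\alpha_1^2\le t+\zeta$, so $w^2\le t+C\eta$. If
$T=\Supp(x)\cap\Supp(y)$ with $y$ good, then $\langle M_2,yy\tr\rangle=0$, and
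(\ref{budget}) gives $\alpha_2^2+1\le2-t+\zeta$. In this case
$w^2\ge t-C\eta$.

Let $G(t)$ be the sum of the $t\kappa$ largest $x_i^2$, interpolated linearly on
$[0,1]$. We have shown that $|G(t)^2-t|\le C\eta$ at every overlap $t$ that
occurs. If (ii) fails for $x$, then by monotonicity a bound of this form holds
on all of $[0,1]$. Concave functions converging to $\sqrt t$ have derivatives
converging almost everywhere. Thus $\sqrt{2G'(t)}$, which is the decreasing
rearrangement of the numbers $\sqrt{2\kappa}\,|x_i|$, tends to $t^{-1/4}$ as
$\eta\to0$, and it is bounded in $L^2$. Take $\psi$ as in
Section~\ref{sec:upper}, with $R$ so large that $\log(2I_R)\le\epsilon/3$. Since
$\int_0^1\psi(t^{-1/4})\,dt=5/4$, we can choose $\eta$ so that failure of (ii)
places $x$ in
\[
\Omega'=\Big\{x\in\Omega:\sum_{i\in\Supp(x)}\psi(\sqrt{2\kappa}\,x_i)\le
\kappa\big(\tfrac54+\tfrac\epsilon3\big)\Big\}.
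\]

Sum (\ref{pointwise}) over $i$, with $\sigma=\sqrt{2L}$,
$z=2\sqrt{\kappa L}\,x_i$, and $y=g_i$. By (\ref{fnu}) and (\ref{slepian}) with
$\theta=\sqrt{\kappa L}$,
\[
\mathcal M(\Omega')\le\sqrt{\kappa/L}\,(L+\Gamma),\qquad
\Gamma=L+\tfrac12\log L+\calg+\tfrac{2\epsilon}3+o(1).
\]
Since $(L+\Gamma)^2/(4L)=\Gamma+o(1)$, Lemma~\ref{transfer} shows that with high
probability $\Omega'$ contains no vector that is good for $0$.
\end{proof}

Consider an algorithm $A\mapsto x(A)\in\Omega$ with unrestricted access to $A$.
Call it {\it stable} if, for each $\eta>0$, there is an integer $k$ such that
with high probability the supports of $x(A_0)$ and $x(A_{\pi/(2k)})$, computed
with the same seed, differ in fewer than $\eta\kappa$ indices.

\begin{corollary}
For each $\delta>0$ and $\epsilon>0$, if $p$ is sufficiently small, then no
stable algorithm attains $x\tr\Sigma x\ge n\lambda(\calg+\epsilon)$ with high
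probability.
\end{corollary}

\begin{proof}
Take $\eta$ from Theorem~\ref{ogp} and $k$ from the definition of stability.
Let $x_l=x(A_{l\pi/(2k)})$ for $0\le l\le k$. All consecutive pairs of inputs
have the same law. If the algorithm succeeded with high probability, then with
high probability every $x_l$ would be good, and $t(x_0,x_l)$ would pass from
above $1-\eta$ to below $\eta$ in steps smaller than $\eta$. This contradicts
Theorem~\ref{ogp}(ii).
\end{proof}

\section{Conclusion}
Sparse PCA was studied for standard Gaussian data with $m$ and $\kappa$
proportional to $n$. For every aspect ratio and every sparsity fraction, the
best asymptotic value attainable with $o(n)$ matrix-vector products was
identified. It is approached by a coordinatewise iteration of bounded length,
and no step size rule, curvature approximation, or line search can exceed it
within that budget. For small $p$, this value falls short of the global optimum
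by
\[
\big(\copt-\calg+o(1)\big)\,n\sqrt{\delta p/L},
\]
where the constant is the relative entropy of a Pareto law with respect to a
truncated normal law. Stable algorithms obey the same upper bound to this order.

The strict gap was established only for sufficiently small $p$, with no explicit
range, so the analysis does not decide whether it is present at the parameters
of the experiments in \cite{HPZ}. It also remains open how close the
Barzilai--Borwein iteration comes to $\Lambda$, and whether a polynomial-time
algorithm outside the two classes considered here can exceed $\Lambda$.

\end{document}
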